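\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{The Price of Serving Every Discriminator:\\ Density Estimation under All IPM Losses at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how close a single density estimator can come to the minimax risk under all integral probability metrics (IPMs) at once, and call the best achievable ratio the \emph{price of universality}. For a convex class of densities bounded above and away from zero, we prove that the price is $n^{o(1)}$ if and only if the class can be learned in $L^2$ at the nearly parametric rate $n^{-1/2+o(1)}$. The lower bound does not need convexity. For Besov balls on the $D$-dimensional torus with smoothness $\sigma_g>D/p_g$, we determine the price up to logarithmic factors: it is a power of $n$, with three regimes. A generative adversarial network (GAN) whose generator stays in a fixed ball of the same Besov space pays a strictly larger power, as does every estimator that is minimax in total variation. Our sharp upper bounds come from an interpolation theorem: on a bounded convex class that is symmetric about a reference density, two kinds of loss control every IPM up to a factor $\log n$. For $d$-dimensional classes of this type that satisfy a sup-norm condition, it gives a price of at most $d^{1/3}$ up to logarithms, and the exponent $1/3$ is sharp.
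\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be IID samples from a density $p$ that belongs to a known class $\P$. A class $\F$ of test functions, or \emph{discriminators}, defines the integral probability metric
\begin{equation}
d_\F(p,\hat p)=\sup_{f\in\F}\Big|\int f\,(p-\hat p)\,d\mu\Big|. \tag{$*$}
\end{equation}
Write $M_n(\F,\P)$ for the minimax risk under this loss. Uppal, Singh and P\'oczos \cite{USP} found its order when $\F$ and $\P$ are Besov balls. Their estimator is tuned to $\P$ alone, and yet it is nearly minimax for a whole scale of losses, which includes $L^p$, Wasserstein and Kolmogorov--Smirnov distances. This suggests that a well-trained generative model might be optimal for every discriminator class. We therefore study
\begin{equation}\label{eq:price}
U_n(\P)=\inf_{\hat p}\ \sup_{\F}\ \frac{\sup_{p\in\P}\E\, d_\F(p,\hat p)}{M_n(\F,\P)},
\end{equation}
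where the supremum runs over \emph{all} discriminator classes. There are two reasons to do so.

\begin{enumerate}
\item Empirical process theory and nonparametric statistics recommend different estimators. The empirical distribution answers each fixed query at the rate $n^{-1/2}$, but has none of the regularity of $p$. A smoothed estimator has the regularity, but is biased. The framework of \cite{USP} treats both as solutions of one problem, for different $\F$. The quantity \eqref{eq:price} measures how far a single estimator can do the work of both.

\item A GAN is commonly modeled as a minimum distance estimator
\begin{equation}\label{eq:gan}
\hat p\in\operatorname*{argmin}_{q\in\F_g}d_{\F_d}(q,\tilde p_n),
\end{equation}
with generator class $\F_g$, training discriminators $\F_d$, and a possibly regularized empirical distribution $\tilde p_n$ \cite{Liang,Singh,USP}. The model is trained once. Its samples are then used for tasks that were unknown during training, and each task defines its own IPM. The quantity \eqref{eq:price} is the smallest loss of accuracy that can be guaranteed to all these users, compared with giving each of them the data.
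\end{enumerate}

We show that, among classes of densities bounded above and away from zero, every class with a positive entropy exponent has a polynomial price along a sequence of sample sizes. On Besov balls with $\sigma_g>D/p_g$ we find the exponent, and an estimator that attains it.

\section{Set up and Notation}

Throughout, $(\mathcal X,\mu)$ is a probability space with $L^2=L^2(\mu)$ separable, densities are taken with respect to $\mu$, and $n\ge3$. A discriminator class is any nonempty $\F\subseteq L^2$, and $\|h\|_\F=\sup_{f\in\F}|\inp fh|$. An estimator is a measurable map from $\mathcal X^n$ to $L^2$. As is usual for wavelet estimators, it may take negative values. The letters $c,C$ denote positive constants that never depend on $n$, $\F$ or the estimator. We write $x\asymp y$ if $cy\le x\le Cy$, and $r'$ for the H\"older conjugate of $r$.

\subsection{Besov Balls and Centered Classes}

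For Besov spaces, $\mathcal X$ is the torus $[0,1]^D$ with Lebesgue measure. We use a periodized, continuously differentiable Daubechies basis $\{1\}\cup\{\psi_\lambda:\lambda\in\Lambda_j,\ j\ge0\}$ of regularity greater than the smoothness indices considered. Put $N_j=2^{jD}$. Then $|\Lambda_j|\asymp N_j$, and each $\psi_\lambda$ of level $j$ has mean zero, is bounded by $C\sqrt{N_j}$, and has support of measure at most $C/N_j$. Each point lies in at most $C$ supports of level $j$, and at least $cN_j$ translates of one wavelet of level $j$ have disjoint supports.

\begin{definition}[Besov ball]
Let $\beta_j(h)=(\inp{\psi_\lambda}{h})_{\lambda\in\Lambda_j}$. For $p,q\in[1,\infty]$, the Besov seminorm is
\[
\|h\|_{B^\sigma_{p,q}}=\Big\|\big(2^{j(\sigma+D/2-D/p)}\|\beta_j(h)\|_{\ell^p}\big)_{j\ge0}\Big\|_{\ell^q}.
\]
Fix $p_g,q_g\in[1,\infty]$, $\sigma_g>D/p_g$ and $L_g>0$. We abbreviate $\|\cdot\|_g=\|\cdot\|_{B^{\sigma_g}_{p_g,q_g}}$, and let $\P_g$ be the set of densities with $\|p\|_g\le L_g$.
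\end{definition}

\begin{definition}[Centered class]
A class $\P$ is \emph{centered} if $1+K\subseteq\P\subseteq1+C_0K$ for some $C_0\ge1$ and some closed, convex, symmetric set $K\subset L^2$ of mean-zero functions bounded by $1/2$. Its \emph{regularity norm} is $\|h\|_\reg=\inf\{t>0:h\in tK\}\in[0,\infty]$.
\end{definition}

Since $\sigma_g>D/p_g$, mean-zero functions satisfy $\|h\|_\infty\le C\|h\|_g$. Hence $\P_g$ is centered, and $\|h\|_\reg\asymp\|h\|_g$ for mean-zero $h$.

\subsection{Formal Problem Statement}

Let $\Risk(\hat p,\F)=\sup_{p\in\P}\E_p\|\hat p-p\|_\F$ and $M_n(\F,\P)=\inf_{\hat p}\Risk(\hat p,\F)$. For $L^2$ loss we write $\Risk(\hat p,L^2)$ and $M_n(L^2,\P)$.

\begin{definition}[Price of universality]
The price $U_n(\hat p)$ of an estimator is the least $U\ge1$ such that $\Risk(\hat p,\F)\le U\,M_n(\F,\P)$ for every $\F$, and is infinite if there is no such $U$. The price of the class is $U_n(\P)=\inf_{\hat p}U_n(\hat p)$.
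\end{definition}

We also need the error on one query, and on finite batteries of queries:
\[
Q(\hat p)=\sup_{\|f\|_2\le1}\Risk(\hat p,\{f\}),\qquad
Q^*(\hat p)=\sup_{G}\frac{\Risk(\hat p,G)}{\sqrt{\log(2|G|)}}.
\]
Here $G$ ranges over nonempty finite subsets of the unit ball of $L^2$. Both suprema are outside the expectation. If the densities in $\P$ are bounded by $b$, a sample mean gives $M_n(\{f\},\P)\le\|f\|_2\sqrt{b/n}$, and so
\begin{equation}\label{eq:QU}
Q(\hat p)\le U_n(\hat p)\sqrt{b/n}.
\end{equation}

\section{Related Work}

\paragraph{Estimation under a given loss}
Minimax rates are known for Sobolev IPMs \cite{Liang,Singh}, Besov IPMs \cite{USP}, and H\"older IPMs on unknown submanifolds \cite{TY}. For general classes of bounded densities, metric entropy governs the $L^2$ rate \cite{YB,SN}. For one linear functional over a convex class, a modulus of continuity does so \cite{DL,PW}. Juditsky and Nemirovski \cite{JN} design minimum distance estimators for general norms, and Bartl and Mendelson \cite{BM} obtain Gaussian-type error bounds uniformly over a given function class. In these last two works the procedure depends on the loss.

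\paragraph{One estimator for many losses}
Donoho, Johnstone, Kerkyacharian and Picard \cite{DJKP95,DJKP96} showed that wavelet thresholding is nearly minimax for a range of losses at once, and \cite{USP} extended the range to Besov IPMs. St\'ephanovitch, Aamari and Levrard \cite{SAL} construct GANs that are simultaneously minimax for a scale of H\"older IPMs. These results concern structured families of losses. We determine what happens when the family is unrestricted.

\paragraph{Plug-in estimators and unavoidable bias}
The closest earlier work is by Bickel and Ritov \cite{BR}. They showed that, on smoothness classes, a rate-optimal estimator cannot also be an efficient plug-in estimator for the means of all bounded functions. For smaller families of functions it can; see also \cite{GN}. The qualitative conflict behind our lower bounds is thus due to them. Derumigny and Schmidt-Hieber \cite{DS} proved quantitative trade-offs between bias and variance, including one for integrated risk over Sobolev balls in Gaussian white noise. Theorem~\ref{thm:entropy} is a trade-off of this kind that needs only the metric entropy of the class. To our knowledge, the ratio \eqref{eq:price} has not previously been determined for any smoothness class. Doing so requires an upper bound against every loss, including those whose minimax rates are unknown.

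\section{Main Results}

We make four contributions.
\begin{enumerate}
\item We characterize the convex classes of densities, bounded above and away from zero, that admit a nearly universal estimator (Theorem~\ref{thm:dichotomy}).
\item For every centered class, we compute the price of every estimator, up to a factor $\log n$, from two kinds of loss (Theorem~\ref{thm:endpoints}).
\item We find the price of $\P_g$ up to logarithms (Theorem~\ref{thm:besov}), and show that GANs with generators of bounded Besov norm pay polynomially more (Theorem~\ref{thm:gan}).
\item We prove a sharp cube-root bound for finite-dimensional centered classes under a sup-norm condition (Theorem~\ref{thm:cube}).
\end{enumerate}

\subsection{When Does a Universal Estimator Exist?}

Let $H(\rho)$ be the supremum of $\log|T|$ over finite $T\subseteq\P$ whose pairwise $L^2$ distances are at least $\rho$. Define $H_\loc(\rho)$ in the same way, with the distances required to lie in $[\rho,4\rho]$. Fano's inequality bounds $H_\loc(\rho)$ at scales $\rho$ above the $L^2$ risk of an estimator. Our first result continues such a bound down to the scale of its error on a single query.

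\begin{theorem}[Entropy inequality]\label{thm:entropy}
Let $\P$ be any class of densities bounded below by $a>0$. For every estimator $\hat p$ and every $\rho>0$ with $\rho\ge64\,Q(\hat p)$,
\[
H_\loc(\rho)\le3+C\,\frac na\,\big(\Risk(\hat p,L^2)+\rho\big)^2,
\]
where $C$ is an absolute constant.
\end{theorem}

Define the entropy exponent $\gamma$ and the effective dimension exponent $\beta$ by
\[
\gamma=\limsup_{\rho\to0}\frac{\log(1+H(\rho))}{\log(1/\rho)}\in[0,\infty],\qquad\beta=\frac{\gamma}{2+\gamma}\in[0,1],
\]
with $\beta=1$ when $\gamma=\infty$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\P$ be any class of densities with $0<a\le p\le b<\infty$. Then
\[
\limsup_{n\to\infty}\frac{\log U_n(\P)}{\log n}\ge\frac{\beta^2}2.
\]
If $\P$ is also convex, this upper limit is at most $\beta/2$, and the following are equivalent:
\[
\text{(i) } U_n(\P)\le n^{o(1)};\qquad\text{(ii) }\gamma=0;\qquad\text{(iii) }M_n(L^2,\P)\le n^{-1/2+o(1)}.
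\]
\end{theorem}

\subsection{Two Kinds of Loss Control All IPMs}

The regularity norm is the strongest loss under which a centered class is bounded. Finite batteries of queries are at the opposite extreme. The next theorem shows that nothing else needs to be checked.

\begin{theorem}[Interpolation]\label{thm:endpoints}
Let $\P$ be centered, and put $S(\hat p)=\sup_{p\in\P}\E_p\|\hat p-p\|_\reg$. Every estimator satisfies
\[
c\,\big(S(\hat p)+\sqrt n\,Q^*(\hat p)\big)\le U_n(\hat p)\le1\vee C\log n\,\big(S(\hat p)+\sqrt n\,Q^*(\hat p)\big),
\]
where $C$ is absolute and $c$ depends only on $C_0$.
\end{theorem}

The proof does not evaluate $M_n(\F,\P)$. It uses the error of $\hat p$ as a prior and repeatedly replaces this prior by the law of its posterior mean. Each replacement costs a constant multiple of the minimax risk, whatever the loss, and halves a bound on the $L^2$ size of the prior.

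\subsection{The Price over Besov Balls}

Define
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}
\dfrac{D}{8\sigma_g+2D}&\text{if }p_g\ge2\text{ and }\sigma_g\ge D/4\quad\text{(``Dense'')},\\[2.2ex]
\dfrac{D}{2(2+p_g)\sigma_g+p_gD}&\text{if }p_g<2\quad\text{(``Sparse'')},\\[2.2ex]
\dfrac12-\dfrac{\sigma_g(3-2/p_g)}{2(2\sigma_g+D-D/p_g)}&\text{if }\sigma_g<D/4\quad\text{(``Atomic'')}.
\end{cases}
\end{equation}
Since $\sigma_g>D/p_g$, these cases are disjoint, and the last one requires $p_g>4$.

\begin{theorem}[Price over Besov balls]\label{thm:besov}
Let $\sigma_g>D/p_g$. For all large $n$,
\[
c\,\frac{n^\kappa}{\log n}\le U_n(\P_g)\le C\,n^\kappa\log^3n.
\]
\end{theorem}

\paragraph{The estimator}
Put $\alpha=\sigma_g/D$. For $N\ge1$ and $r\in[1,\infty]$, let
\[
w(N)=N^{-\alpha-1/2+1/p_g},\qquad\nu_r(N)=\frac{(N\wedge n)^{1/r}\sqrt{N\vee n}}{n}.
\]
Thus $\|\beta_j(p)\|_{\ell^{p_g}}\le L_gw(N_j)$ on $\P_g$, and $\nu_r(N_j)$ is, up to logarithms, the $\ell^r$ size of the noise in the empirical coefficients of level $j$. Keeping a level with $N$ coefficients will cost $\sV(N)$, and shrinking it will cost $\sB(N)$, where
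\[
\sV(N)=\frac{\nu_{p_g}(N)}{w(N)}=\begin{cases}N^{\alpha+1/2}/\sqrt n,&N\le n,\\N^\alpha(N/n)^{1-1/p_g},&N\ge n,\end{cases}
\qquad
\sB(N)=\begin{cases}\sqrt n\,N^{-\alpha},&p_g\ge2,\\(\sqrt n\,w(N))^{p_g/2},&p_g<2.\end{cases}
\]
The function $\sV$ increases and $\sB$ decreases. At the classical resolution $N_\circ=n^{1/(2\alpha+1)}$ we have $\sV(N_\circ)=1$ and $\sB(N_\circ)=\sqrt{N_\circ}$. The two costs are equal at
\[
N_*=n^{\frac2{4\alpha+1}}\ \text{(Dense)},\qquad N_*=n^{(2+p_g)\kappa}\ \text{(Sparse)},\qquad N_*=n^{\frac{3/2-1/p_g}{2\alpha+1-1/p_g}}\ \text{(Atomic)},
\]
and their common value is $n^\kappa$. We have $N_*\le n$ in the first two regimes, and $n<N_*\le n^{3/2}$ in the third.

For $N\in[N_\circ,N_*]$, let $J$ and $J_1$ be the largest levels with $N_J\le N$ and $N_{J_1}\le n$. Let $\hat\beta_\lambda=\frac1n\sum_i\psi_\lambda(X_i)$ and $t=C_1\log n/\sqrt n$, with $C_1$ a large constant. Define
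\begin{equation}\label{eq:est}
\hat p_N=1+\sum_{j\le J}\sum_{\lambda\in\Lambda_j}\hat\beta_\lambda\psi_\lambda
+1_{\{p_g<2\}}\sum_{J<j\le J_1}\sum_{\lambda\in\Lambda_j}\operatorname{sign}(\hat\beta_\lambda)\,(|\hat\beta_\lambda|-t)_+\,\psi_\lambda.
\end{equation}
For $N=N_\circ$ this is a soft-threshold variant of the estimator in \cite{DJKP96,USP}. The upper bound in Theorem~\ref{thm:besov} is attained at the polynomially finer resolution $N=N_*$.

The lower bound does not rely on letting the loss vary with $n$.

\begin{corollary}\label{cor:fixed}
For every sequence of estimators $\hat p_n$ on $\P_g$ and every $\kappa'<\kappa$, there is a class $\F$, independent of $n$, for which $\Risk(\hat p_n,\F)$ is not $O(n^{\kappa'}M_n(\F,\P_g))$.
\end{corollary}

\subsection{Lower Bounds on a Generative Adversarial Network}

Let $\kappa_\circ=D/(4\sigma_g+2D)$, so that $\sB(N_\circ)=n^{\kappa_\circ}$. In all three regimes, $\kappa<\kappa_\circ$.

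\begin{theorem}[Price of a GAN]\label{thm:gan}
Let $\sigma_g>D/p_g$, and let $\hat p_n$ be estimators on $\P_g$. Suppose that at least one of the following holds.
\begin{itemize}
\item[(a)] $\sup_p\E_p\|\hat p_n\|_g\le n^{o(1)}$. This covers every GAN \eqref{eq:gan} whose generator class lies in a fixed ball of $B^{\sigma_g}_{p_g,q_g}$, for any discriminator and any regularization.
\item[(b)] $\hat p_n$ has risk at most $n^{-\frac{\sigma_g+\sigma_d}{2\sigma_g+D}+o(1)}$ under a $B^{\sigma_d}_{p_d,q_d}$-IPM with $0\le\sigma_d<D/2$, or under total variation ($\sigma_d=0$), or under the $1$-Wasserstein distance with $D\ge3$ ($\sigma_d=1$).
\end{itemize}
Then
\[
Q(\hat p_n)\ge n^{-\frac{\sigma_g}{2\sigma_g+D}-o(1)}\qquad\text{and}\qquad U_n(\hat p_n)\ge n^{\kappa_\circ-o(1)}.
\]
The exponent $\kappa_\circ$ is attained by an estimator with values in $\P_g$. Finally, any estimators with $U_n(\hat p_n)\le n^{\kappa+o(1)}$ satisfy $\sup_p\E_p\|\hat p_n\|_g=n^{\kappa+o(1)}$.
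\end{theorem}

\subsection{Finite-Dimensional Classes}

The gain from leaving the model is not special to Besov balls.

\begin{theorem}[Cube-root law]\label{thm:cube}
Let $\P=1+K$ be centered. Suppose that $K$ spans a space of dimension $d\ge1$ on which $\|h\|_\infty\le\sqrt n\,\|h\|_2$. Then
\[
U_n(\P)\le C\,d^{1/3}\log^2n.
\]
For every $d\le n$, there is such a class with $U_n(\P)\ge c\,d^{1/3}/\log n$, and there is one on which every estimator with values in $\P$ has price at least $c\,d^{1/2}/\log n$. The constants are absolute.
\end{theorem}

The sup-norm condition holds, for example, for histograms with at most $n$ equal bins. No further assumption is made on the shape of $K$.

\section{Discussion of Results}

\paragraph{Role of the smoothness $\sigma_g$}
In the Dense regime, the optimal estimator answers each unit query with error $n^{\kappa-1/2}=n^{-2\sigma_g/(4\sigma_g+D)}$, up to logarithms. This is the minimax rate of goodness-of-fit testing \cite{IS}, and $N_*$ is the resolution used by the optimal test. Below $\sigma_g=D/4$, the resolution $N_*$ exceeds $n$ and the estimator resolves individual samples. The noise in its coefficients is then concentrated on $O(n)$ of them, which changes the exponent. For H\"older classes in this regime, $\kappa=(D-\sigma_g)/(4\sigma_g+2D)$. As $D\to\infty$ this tends to $1/2$, and price $O(\sqrt n)$ is achieved by ignoring the data. So weak losses can avoid the curse of dimensionality one at a time, as \cite{USP} observed, but the curse returns when one model must be competitive for all losses.

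\paragraph{Role of the power $p_g$}
When $\sigma_g>D/p_g$, the $L^2$ minimax rate of $\P_g$ does not depend on $p_g$. The price does. Hence no formula in terms of the entropy exponent alone can close the gap in Theorem~\ref{thm:dichotomy}. The index $q_g$ affects at most the logarithmic factors.

\paragraph{Comparison of proper and improper estimators}
For one loss, requiring the estimate to lie in $\P$ costs at most a factor of $2$. For all losses together it costs a power of $n$. For example, when $D=\sigma_g=1$ and $p_g=\infty$, the exponent rises from $1/10$ to $1/6$. By Theorem~\ref{thm:gan}, the optimal price requires a generator whose Besov norm exceeds that of the target by a polynomial factor.

\paragraph{Limitations}
For a general convex class we locate the exponent only between $\beta^2/2$ and $\beta/2$, and we have not determined the logarithmic factors for Besov balls. The estimator \eqref{eq:est} uses the parameters of the class and may take negative values. If $\sigma_g>D/4$ and $L_g$ is small enough that $p\ge1/2$ on $\P_g$, it can be made a probability density with the same bound (Appendix~\ref{app:upper}). Otherwise we do not know the price under a positivity constraint, although all our lower bounds still apply.

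\paragraph{Conclusions}
Simultaneous minimaxity over a scale of smoothness losses does not extend to all IPMs. On convex classes of densities bounded above and away from zero, it extends, up to $n^{o(1)}$, exactly when the problem is nearly parametric. On centered classes, the best compromise balances two quantities: the regularity of the estimate, and its accuracy on finite batteries of queries.

\appendix

\section{Proof of the Interpolation Theorem}

Fix $\F$ and write $M=M_n(\F,\P)$. We may assume $M<\infty$. We begin with Le Cam's two-point bound.

\begin{lemma}\label{lem:two}
If $\P$ is centered and $\|h\|_\reg<\infty$, then $\|h\|_\F\le4M(\|h\|_\reg+\sqrt{2n}\,\|h\|_2)$. If $\P$ is convex and bounded below by $a>0$, then $\|p-p'\|_\F\le4M(1+\sqrt{2n/a}\,\|p-p'\|_2)$ for all $p,p'$ in the $L^2$ closure of $\P$.
\end{lemma}

\begin{proof}
Suppose $p_0,p_1\in\P$ and $\chi^2(p_1\|p_0)\le1/(2n)$. By Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation, so $M\ge\|p_1-p_0\|_\F/4$. Let $s$ denote the relevant expression in parentheses. Apply this bound to the pair $1,\,1+h/s$ in the first case, and to $p,\,p+(p'-p)/s$ in the second. The second bound passes to the closure because $\|\cdot\|_\F$ is lower semicontinuous.
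\end{proof}

For a random element $e$ of $L^2$, let $q(e)=\sup_G\E\|e\|_G/\sqrt{\log(2|G|)}$, where $G$ ranges over nonempty finite subsets of the unit ball.

\begin{lemma}\label{lem:main}
Let $\P$ be centered. If $\E\|e\|_\reg<\infty$, then
\[
\E\|e\|_\F\le C\,M\log n\,\big(\E\|e\|_\reg+\sqrt n\,q(e)\big).
\]
\end{lemma}

\begin{proof}
Call $e$ \emph{$\rho$-admissible} if
\[
\E\|e\|_\reg\le1,\qquad q(e)\le\frac1{10\sqrt n},\qquad\E\|e\|_2\le\rho.
\]
By scaling, and since $\|\cdot\|_2\le\|\cdot\|_\reg$, it suffices to prove $\E\|e\|_\F\le CM\log n$ for $1$-admissible $e$. We claim that if $e$ is $\rho$-admissible and $\rho\ge n^{-1/2}$, then some $(\rho/2)$-admissible $e'$ satisfies
\begin{equation}\label{eq:step}
\E\|e\|_\F\le4M+\E\|e'\|_\F.
\end{equation}
After at most $1+\log_2n$ such steps we have $\rho<n^{-1/2}$, and Lemma~\ref{lem:two} bounds the remaining term by $CM$. It remains to prove the claim.

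\emph{The prior.} Let $u=\frac12(\|e\|_\reg+\|e\|_2/\rho)$, so that $\E u\le1$. Define the law of $\xi$ by
\[
\E\,\phi(\xi)=\E\big[u\,\phi(e/(2u))\,1_{\{u>0\}}\big]+(1-\E u)\,\phi(0).
\]
Then $\xi\in K$ and $\|\xi\|_2\le\rho$ almost surely. Moreover, $\E\|\xi\|=\frac12\E\|e\|$ for every measurable seminorm. Given $\xi$, draw a sample $X=(X_1,\dots,X_n)$ from $1+\xi\in\P$. Set $m=\E[\xi\mid X]$ and $e'=2m$.

\emph{The cost.} For any estimator $\tilde p$, the triangle inequality and Jensen's inequality give $\E\|\xi-m\|_\F\le2\E\|1+\xi-\tilde p\|_\F$. Hence $\E\|\xi-m\|_\F\le2M$, which proves \eqref{eq:step}. Jensen's inequality also gives $\E\|e'\|_\reg\le\E\|e\|_\reg$ and $q(e')\le q(e)$.

\emph{The contraction.} Let $f(X)=m/\|m\|_2$, with $f(X)=0$ if $m=0$. Then $\E\|m\|_2=\E\inp{f(X)}\xi$. Put $k=\lceil64\exp(n\rho^2)\rceil$. Draw $X^{(1)},\dots,X^{(k)}$ from $\mu^n$, independently of each other and of $(\xi,X)$, and let
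\[
W=\max_{l\le k}|\inp{f(X^{(l)})}\xi|.
\]
These $k$ queries are independent of $\xi$, and $\log(2k)\le6n\rho^2$. Therefore
\[
\E W\le q(\xi)\sqrt{\log(2k)}\le\sqrt6\,\rho/20\le\rho/8.
\]
Now condition on $\xi$. If $X$ had law $\mu^n$, exchangeability would give the event $|\inp{f(X)}\xi|>W$ probability at most $1/k$. The true law of $X$ has a density with respect to $\mu^n$ whose second moment is $(1+\|\xi\|_2^2)^n\le\exp(n\rho^2)$. By Cauchy--Schwarz, the true probability of the event is at most $1/8$. Thus $\E\|m\|_2\le\E W+\rho/8\le\rho/4$, and $e'$ is $(\rho/2)$-admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:endpoints}]
The upper bound is Lemma~\ref{lem:main} with $e=\hat p-p$.

For the lower bound, first let $\F$ be the polar of $K$ in $L^2$. Then $\|\cdot\|_\F=\|\cdot\|_\reg$ by the bipolar theorem, and the constant estimator $1$ has risk at most $C_0$. Hence $S(\hat p)\le C_0U_n(\hat p)$.

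It remains to show that $M_n(G,\P)\le C\sqrt{\log(2|G|)/n}$. This is the standard median-of-means argument. Let $k\ge3$ be the least odd integer with $2^k\ge2|G|$. If $k>n$, the constant estimator suffices. Otherwise, estimate each $\inp fp$, $f\in G$, by the median of $k$ block means of size $\lfloor n/k\rfloor$. The densities are bounded by $b=1+C_0/2$, so each block mean has variance at most $2bk/n$. By Chebyshev's inequality and a union bound, the largest error exceeds $s\sqrt{2bk/n}$ with probability at most $|G|2^ks^{-k}\le(4/s)^k$. Its expectation is therefore at most $C\sqrt{k/n}$. Choosing an element of $L^2$ that best fits these medians in the maximum norm at most doubles the error.
\end{proof}

\section{Proofs of the Entropy Inequality and the Dichotomy}

Our lower bounds share one observation. Let $p=p_0+\zeta$ be drawn from a finitely supported prior on $\P$, where $p_0$ is fixed. Let $m=\E[\zeta\mid X_1,\dots,X_n]$, and let $\Omega$ be an event determined by the sample. Since $\|\zeta\|_2^2=\inp\zeta{p-\hat p}+\inp\zeta{\hat p-p_0}$, and $\zeta$ is a fixed query once $p$ is given, every estimator with $Q(\hat p)<\infty$ satisfies
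\begin{equation}\label{eq:basic}
\E\big[\|\zeta\|_2^2\,1_\Omega\big]\le Q(\hat p)\,\E\|\zeta\|_2+\E\big[\inp m{\hat p-p_0}\,1_\Omega\big].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $T\subseteq\P$ be finite, with pairwise distances in $[\rho,4\rho]$ and $\ell=\log|T|\ge3$. We first construct a subgaussian prior on $T$. Put $v^2=16\rho^2/\ell$ and
\[
Z(y)=\sum_{p\in T}\exp\big(-\|p-y\|_2^2/(2v^2)\big),\qquad y\in L^2.
\]
Projecting $y$ onto the convex hull of $T$ cannot decrease $Z$. So $Z$ attains its maximum at some $p_0$ in this hull, and $p_0\ge a$. Comparison with any point of $T$ gives $Z(p_0)\ge e^{\ell/2}$.

Let $\pi(p)=\exp(-\|p-p_0\|_2^2/(2v^2))/Z(p_0)$ and $\zeta=p-p_0$. Completing the square and using maximality,
\begin{equation}\label{eq:subg}
\E\,e^{\inp f\zeta}=e^{v^2\|f\|_2^2/2}\,\frac{Z(p_0+v^2f)}{Z(p_0)}\le e^{v^2\|f\|_2^2/2}\qquad\text{for all }f\in L^2.
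\end{equation}
We always have $\|\zeta\|_2\le4\rho$. At most one point of $T$ is at distance less than $\rho/2$ from $p_0$, and its mass is at most $e^{-\ell/2}\le1/4$.

Next we bound the posterior mean by the mutual information, as in \cite{RZ}. Let $\pi_X$ be the posterior. The Donsker--Varadhan inequality and \eqref{eq:subg}, with $f=m/v^2$, give $\|m\|_2^2\le2v^2D_{KL}(\pi_X\|\pi)$. The expectation of this divergence is the mutual information between $p$ and the sample. It is at most $n\,\E D_{KL}(p\|p_0)\le16n\rho^2/a$. Hence
\[
\E\|m\|_2^2\le s^2,\qquad\text{where }s^2=\frac{512\,n\rho^4}{a\ell}.
\]
The event $\Omega=\{\|m\|_2\le2s\}$ has probability at least $3/4$. Therefore \eqref{eq:basic} gives
\[
\rho^2/8\le4\rho\,Q(\hat p)+2s\big(\Risk(\hat p,L^2)+4\rho\big).
\]
The first term on the right is at most $\rho^2/16$. Rearranging, $\ell\le2^{19}(n/a)(\Risk(\hat p,L^2)+4\rho)^2$.
\end{proof}

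\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
We use the following bound of Yang and Barron \cite{YB}. If every $p\in\P$ is within Kullback--Leibler divergence $\delta$ of a set of $e^\ell$ densities, then some estimator with values in the convex hull of that set satisfies $\E_pD_{KL}(p\|\hat p)\le\delta+\ell/n$ on $\P$. For densities between $a$ and $b$,
\[
\|p-p'\|_2^2/(4b)\le D_{KL}(p\|p')\le\|p-p'\|_2^2/a.
\]
Hence $M_n(L^2,\P)^2\le C\inf_\rho(\rho^2+H(\rho)/n)$, and
\begin{equation}\label{eq:L2}
M_n(L^2,\P)\le n^{(\beta-1)/2+o(1)}.
\end{equation}
For $\beta=1$, this holds because $\P$ is bounded.

\emph{Lower bound.} Suppose that $0<u<1/2$ and $U_n(\hat p_n)\le n^u$ for all large $n$. By \eqref{eq:QU} and \eqref{eq:L2},
\[
Q(\hat p_n)\le\sqrt b\,n^{u-1/2},\qquad\Risk(\hat p_n,L^2)\le n^{u+(\beta-1)/2+o(1)}.
\]
Theorem~\ref{thm:entropy}, with $n$ large, shows that $H_\loc(\rho)$ is finite for every $\rho>0$. For small $\rho$, apply it with the least $n$ such that $64\sqrt b\,n^{u-1/2}\le\rho$. This gives
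\[
H_\loc(\rho)\le n^{2u+\beta+o(1)}=\rho^{-\frac{2u+\beta}{1/2-u}-o(1)}.
\]
A maximal $2\rho$-separated set is a $2\rho$-cover, so $H(\rho)\le H(2\rho)+H_\loc(\rho)$. Summing over dyadic scales gives $\gamma\le(2u+\beta)/(1/2-u)$. Thus $\gamma<\infty$ and
\[
u\ge\frac{\gamma/2-\beta}{2+\gamma}=\frac{\beta^2}2.
\]
In particular, no $u<1/2$ is possible when $\gamma=\infty$. This proves the lower bound in all cases.

\emph{Upper bound.} Let $\P$ be convex. Project a nearly $L^2$-minimax estimator onto the closure of $\P$, which does not increase its $L^2$ error. Lemma~\ref{lem:two} then gives
\[
U_n(\P)\le C\big(1+\sqrt n\,M_n(L^2,\P)\big).
\]
With \eqref{eq:L2}, this proves the bound $\beta/2$. It also shows that (iii) implies (i). The lower bound shows that (i) implies (ii), and \eqref{eq:L2} shows that (ii) implies (iii).
\end{proof}

\section{Proof of the Lower Bound over Besov Balls}

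The next lemma says that an estimator that answers single queries accurately must retain nearly as much noise as the empirical distribution.

\begin{lemma}\label{lem:noise}
Let $N\le n^2$. Let $\psi_1,\dots,\psi_N$ be orthonormal, mean-zero functions with disjoint supports of measure at most $1/N$, and with $\|\psi_i\|_\infty\le A\sqrt N$. There are $c_1,c_2>0$, depending only on $A$, with the following property. Let $1\le k\le N$ and
\[
0<\omega\le\frac{c_1}{\sqrt{N\vee n}\,\log n}.
\]
Suppose that $\P$ contains $1+\sum_i\theta_i\psi_i$ whenever $\theta$ has exactly $k$ nonzero entries, each equal to $\pm\omega$. If $Q(\hat p)\le\omega\sqrt k/4$, then $\hat\theta=(\inp{\psi_i}{\hat p})_{i\le N}$ satisfies
\[
\sup_{p\in\P}\E_p\|\hat\theta\|_{\ell^r}\ge c_2\,\frac{\nu_r(N)}{\log n}\qquad\text{for every }r\in[1,\infty].
\]
\end{lemma}

\begin{proof}
Form $k$ disjoint blocks of $\lfloor N/k\rfloor\ge N/(2k)$ indices. Independently in each block, choose one index uniformly and give it the value $\pm\omega$ with a uniform sign. Set all other entries of $\theta$ to zero. For small $c_1$ we have $\omega\|\psi_i\|_\infty\le1/2$.

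Because the supports are disjoint, the likelihood factors as $\prod_i\mathcal L_i(\theta_i)$, where $\mathcal L_i(s)=\prod_{l\le n}(1+s\psi_i(X_l))$. For $i$ in a block $I$, the posterior mean of $\theta_i$ is therefore
\[
m_i=\omega\,\frac{\mathcal L_i(\omega)-\mathcal L_i(-\omega)}{\sum_{i'\in I}\big(\mathcal L_{i'}(\omega)+\mathcal L_{i'}(-\omega)\big)},
\]
and $m_i=0$ outside the blocks. Also, $m_i=0$ if the support of $\psi_i$ contains no sample. So at most $N\wedge n$ of the $m_i$ are nonzero.

Fix $\theta$. The sum $\sum_l\psi_i(X_l)$ has mean $n\theta_i$, with $|n\theta_i|\le\sqrt n$, and variance at most $3n/2$. Apply Bernstein's inequality to these sums and to the number of samples in each support, and take a union bound. With probability at least $1/2$, for all $i$,
\[
\Big|\sum_l\psi_i(X_l)\Big|\le C\sqrt{N\vee n}\,\log n,\qquad\sum_l\psi_i(X_l)^2\le C(N\vee n)\log n.
\]
Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, the event
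\[
\Omega=\Big\{\max_{i,\pm}|\log\mathcal L_i(\pm\omega)|\le\eta\Big\},\qquad\eta=C\omega\sqrt{N\vee n}\,\log n,
\]
has probability at least $1/2$. For small $c_1$ we have $\eta\le1$, and so $|m_i|\le C\omega\eta k/N$ on $\Omega$.

Now apply \eqref{eq:basic} with $p_0=1$, followed by H\"older's inequality:
\[
\frac{k\omega^2}2\le\frac{k\omega^2}4+C(N\wedge n)^{1-1/r}\,\frac{k\omega^2\sqrt{N\vee n}\,\log n}N\,\E\|\hat\theta\|_{\ell^r}.
\]
The claim follows because $(N\wedge n)(N\vee n)=Nn$.
\end{proof}

\begin{proposition}\label{prop:alt}
Let $n$ be large and let $N\in[N_\circ,N_*]$ be an integer. There is a level $j$ with $N_j\asymp N$ such that every estimator on $\P_g$ satisfies at least one of the following:
\begin{align}
\sqrt n\,Q(\hat p)&\ge c\,\sB(N)/\log n,\label{eq:alt1}\\
\sup_p\E_p\|\beta_j(\hat p)\|_{\ell^r}&\ge c\,\nu_r(N)/\log n\quad\text{for every }r\in[1,\infty].\label{eq:alt2}
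\end{align}
In the second case, $\sup_p\E_p\|\hat p\|_g\ge c\,\sV(N)/\log n$.
\end{proposition}

\begin{proof}
Let $j$ be the first level that contains $N$ translates of one wavelet with disjoint supports. Then $N_j\asymp N$, and each of these supports has measure at most $1/N$.

If $p_g\ge2$, take $k=N$ and $\omega=cN^{-\alpha-1/2}/\log n$. This value of $\omega$ is allowed in Lemma~\ref{lem:noise} because $N\ge N_\circ$.

If $p_g<2$, then $N\le n$ and $1\le\sB(N)^2\le N_\circ\le N$. Take $k=\lfloor\sB(N)^2\rfloor$ and $\omega=c/(\sqrt n\log n)$.

In both cases $\omega k^{1/p_g}\le c\,w(N)$, so the required densities lie in $\P_g$ when $c$ is small. Also $\omega\sqrt{nk}\asymp\sB(N)/\log n$. Lemma~\ref{lem:noise} now gives the two alternatives. The last assertion is \eqref{eq:alt2} with $r=p_g$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:besov}]
Take $N=\lfloor N_*\rfloor$. If \eqref{eq:alt1} holds, use \eqref{eq:QU}. Otherwise, let
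\[
\F=\Big\{\sum_{\lambda\in\Lambda_j}x_\lambda\psi_\lambda:\|x\|_{\ell^{p_g'}}\le1\Big\}.
\]
The constant estimator gives $M_n(\F,\P_g)\le L_gw(N_j)$. By \eqref{eq:alt2}, $\Risk(\hat p,\F)\ge c\,\nu_{p_g}(N)/\log n-L_gw(N_j)$. Hence $U_n(\hat p)\ge c\,\sV(N)/\log n-1$. Since $\sV(N)\asymp\sB(N)\asymp n^\kappa$, the bound follows in both cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Suppose that $\Risk(\hat p_n,\F)=O(n^{\kappa'}M_n(\F,\P_g))$ for every fixed $\F$. Taking the polar of $K$ gives $S(\hat p_n)=O(n^{\kappa'})$. Taking singletons shows that the sets
\[
\{f:\Risk(\hat p_n,\{f\})\le l\,n^{\kappa'-1/2}\text{ for all }n\ge l\},\qquad l=3,4,\dots,
\]
cover $L^2$. They are convex and symmetric, and closed by Fatou's lemma. By Baire's theorem, one of them contains a ball about $0$. Thus $\sqrt n\,Q(\hat p_n)=O(n^{\kappa'})$. These two bounds contradict Proposition~\ref{prop:alt} at $N=\lfloor N_*\rfloor$.
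\end{proof}

\section{Proof of the Upper Bound over Besov Balls}\label{app:upper}

We show that, for every $N\in[N_\circ,N_*]$,
\begin{equation}\label{eq:upper}
U_n(\hat p_N)\le C\log^3n\,\big(\sV(N)+\sB(N)\big).
\end{equation}
Taking $N=N_*$ then completes the proof of Theorem~\ref{thm:besov}. Both $\sV(N)$ and $\sB(N)$ are at least $1$ in this range. Write $\hat p_N-p=\sum_{j\le J}e_j+h$, where $e_j$ is the error at level $j$ and $h$ collects the levels above $J$. We bound the two quantities in Theorem~\ref{thm:endpoints}.

\paragraph{Linear terms}
Let $T_j$ be the largest number of samples in the support of a wavelet of level $j$. Since $N_j\le n^{3/2}$, Bernstein's inequality gives $\E T_j\le C(n/N_j+\log n)$. If $f$ lies in the span of level $j$, the bounded overlap of the supports gives
\begin{equation}\label{eq:gram}
\sum_if(X_i)^2\le CN_jT_j\|f\|_2^2.
\end{equation}
By symmetrization, the expectation of any seminorm of $e_j$ is at most twice that of
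\[
\frac1n\sum_i\varepsilon_i\sum_{\lambda\in\Lambda_j}\psi_\lambda(X_i)\psi_\lambda,
\]
where the $\varepsilon_i$ are independent signs. Given the sample, \eqref{eq:gram} shows that the inner product of this function with any unit vector is subgaussian with variance proxy $CN_jT_j/n^2$. The function has at most $C(N_j\wedge n)$ nonzero coefficients. The subgaussian maximal inequality therefore gives
\[
\sqrt n\,q(e_j)\le C\sqrt{(1+N_j/n)\log n},\qquad\E\|\beta_j(e_j)\|_{\ell^{p_g}}\le C\,\nu_{p_g}(N_j)\log n.
\]
The sequence $\sV(N_j)$ grows geometrically, and $J\le C\log n$. Moreover $\sqrt{1+N/n}\le2\sV(N)$, because $N>n$ occurs only when $p_g>4$. Summing over levels,
\begin{equation}\label{eq:lin}
\sum_{j\le J}\big(\E\|e_j\|_g+\sqrt n\,q(e_j)\big)\le C\,\sV(N)\log^{3/2}n.
\end{equation}

\paragraph{Remaining terms}
If $p_g\ge2$, then $-h$ is the tail of the expansion of $p$. So $\|h\|_g\le L_g$ and
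\[
\|h\|_2^2\le C\sum_{j>J}N_j^{1-2/p_g}w(N_j)^2\le CN^{-2\alpha}=C\,\sB(N)^2/n.
\]
If $p_g<2$, we use the shrinkage argument of \cite{DJKP95}. Let $\mathcal E$ be the event that every empirical coefficient of level at most $J_1$ is within $t$ of its mean. By Bernstein's inequality, $\Pr(\mathcal E^c)\le n^{-C_2}$, where $C_2$ can be made arbitrarily large by the choice of $C_1$. On $\mathcal E$, soft thresholding estimates a coefficient $x$ with error at most $|x|\wedge2t$. Thus $\|h\|_g\le L_g$, and
\[
\|h\|_2^2\le C\,t^{2-p_g}\sum_{j>J}w(N_j)^{p_g}+C\sum_{j>J_1}w(N_j)^2\le C\,\frac{\sB(N)^2\log n}n.
\]
The last step uses $w(N_j)\le N_j^{-1/2}$. Off $\mathcal E$, we have $\|h\|_g+\sqrt n\,\|h\|_2\le n^{C_3}$, with $C_3$ independent of $C_1$. Choosing $C_2\ge C_3$, we obtain for every $p_g$
\begin{equation}\label{eq:rest}
\E\|h\|_g+\sqrt n\,\E\|h\|_2\le C\,\sB(N)\sqrt{\log n}.
\end{equation}
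The functional $q$ is subadditive, and $q(h)\le2\E\|h\|_2$. So \eqref{eq:lin}, \eqref{eq:rest} and Theorem~\ref{thm:endpoints} prove \eqref{eq:upper}. \qed

\paragraph{Positivity}
Suppose that $\sigma_g>D/4$ and that $p\ge1/2$ on $\P_g$. Then $N_*\le n^{1-c}$. On $\mathcal E$, which is defined in the same way for every $p_g$,
\[
\|\hat p_{N_*}-p\|_\infty\le Ct\sqrt{N_*}+CN_*^{-(\alpha-1/p_g)}\to0.
\]
The estimate integrates to one, so for large $n$ it is a density on $\mathcal E$. Replace it by $1$ whenever it is not a density. By Lemma~\ref{lem:two}, this adds at most $Cn^{1/2-C_2}$ to the price.

\section{Proof of Theorem~\ref{thm:gan}}

Fix a small $\delta>0$, and apply Proposition~\ref{prop:alt} with $N=\lceil N_\circ n^\delta\rceil\le N_*\wedge n$. Note that $\sV(N)\ge n^{\delta/2}$. Under (a), this rules out \eqref{eq:alt2} for large $n$.

Under (b), suppose that \eqref{eq:alt2} holds. With $r=1$, it gives $\sup_p\E_p\|\beta_j(\hat p_n)\|_{\ell^1}\ge cN/(\sqrt n\log n)$. The true coefficients are of smaller order, since
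\[
\|\beta_j(p)\|_{\ell^1}\le CN^{1/2-\alpha}=\frac{CN}{\sqrt n\,\sV(N)}.
\]
Each discriminator class in (b) contains the functions $c\,2^{-j(\sigma_d+D/2)}\sum_{\lambda\in\Lambda_j}\pm\psi_\lambda$, for all choices of signs. The risk is therefore at least
\[
\frac{c\,N^{1/2-\sigma_d/D}}{\sqrt n\,\log n}\ge\frac{c\,n^{\delta(1/2-\sigma_d/D)}}{\log n}\;n^{-\frac{\sigma_g+\sigma_d}{2\sigma_g+D}},
\]
which contradicts (b) for large $n$.

In both cases, then, \eqref{eq:alt1} holds for large $n$, and $\sB(N)\ge c\,n^{\kappa_\circ-C\delta}$. Letting $\delta\to0$ gives the bound on $Q$, because $\kappa_\circ-1/2=-\sigma_g/(2\sigma_g+D)$. The bound on $U_n$ follows from \eqref{eq:QU}.

To attain $\kappa_\circ$, take $N=N_\circ$ in \eqref{eq:est}. The linear terms have expected squared $L^2$ norm at most $CN_\circ/n$. With \eqref{eq:rest}, this gives $\sqrt n\,\Risk(\hat p_{N_\circ},L^2)\le Cn^{\kappa_\circ}\sqrt{\log n}$. Project the estimate in $L^2$ onto the closed convex set $\P_g$. By Lemma~\ref{lem:two}, the result has price at most $Cn^{\kappa_\circ}\sqrt{\log n}$.

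Finally, suppose that $U_n(\hat p_n)\le n^{\kappa+o(1)}$, and take $N=\lfloor N_*n^{-\delta}\rfloor$. Then $\sB(N)\ge n^{\kappa+c\delta}$, so \eqref{eq:QU} rules out \eqref{eq:alt1} for large $n$. Hence $\sup_p\E_p\|\hat p_n\|_g\ge c\,n^{\kappa-C\delta}/\log n$. Let $\delta\to0$. The matching upper bound follows from $S(\hat p_n)\le C_0U_n(\hat p_n)$. \qed

\section{Proof of Theorem~\ref{thm:cube}}

\paragraph{Upper bound}
Let $E$ be the span of $K$, with orthonormal basis $\phi_1,\dots,\phi_d$. Put $\Psi(x)=\sum_l\phi_l(x)\phi_l$. The sup-norm condition gives $\|\Psi(x)\|_2^2\le n$ almost everywhere, and hence $d\le n$. If $p=1+h$, then
\[
Y=\frac1n\sum_i\Psi(X_i)=h+z,\qquad\E z=0.
\]
The operator $\hat\Sigma=\frac1n\sum_i\Psi(X_i)\otimes\Psi(X_i)$ is a sum of independent positive semidefinite terms of norm at most $1$, and $\|\E\hat\Sigma\|\le3/2$. For such sums, the matrix Chernoff bound \cite[Theorem 5.1.1]{Tropp} gives $\E\|\hat\Sigma\|\le2\|\E\hat\Sigma\|+\log d\le C\log n$.

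Let $\Gamma$ be a standard Gaussian vector in $E$. The expected seminorm of a centered Gaussian vector is monotone in its covariance. Symmetrizing and replacing signs by Gaussians, we obtain, for every seminorm on $E$,
\begin{equation}\label{eq:gauss}
\E\|z\|\le C\sqrt{\frac{\log n}n}\;\E\|\Gamma\|.
\end{equation}

Let $\|y\|_\reg^*=\sup_{k\in K}\inp ky$. We use the $\ell$-position theorem of Lewis, Figiel, Tomczak-Jaegermann and Pisier \cite[Chapters 2 and 3]{Pisier}. It provides a positive definite operator $T$ on $E$ with
\[
\E\|T\Gamma\|_\reg\le1,\qquad\E\|T^{-1}\Gamma\|_\reg^*\le Cd\log(2d).
\]
Put $\tau=(d\log n)^{1/3}$. Let $\Pi$ project onto the eigenvectors of $T$ with eigenvalue at least $1/(\tau\sqrt n)$, and let $\Pi^\perp=I-\Pi$. Then $\Pi\preceq\tau^2nT^2$ and $\Pi^\perp\preceq T^{-2}/(\tau^2n)$. Consequently,
\[
\E\|\Pi\Gamma\|_\reg\le\tau\sqrt n,\qquad\E\|\Pi^\perp\Gamma\|_\reg^*\le C\tau^2/\sqrt n.
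\]
Define a norm on $E$ by
\[
\mathcal N(y)=\frac{\|\Pi y\|_\reg}\tau+\frac{n\,\|\Pi^\perp y\|_\reg^*}{\tau^2}.
\]
By \eqref{eq:gauss}, $\E\,\mathcal N(z)\le C\sqrt{\log n}$.

The estimator is a minimum distance fit followed by a linear bias correction:
\[
\tilde h\in\operatorname*{argmin}_{k\in K}\mathcal N(Y-k),\qquad\hat p=1+\tilde h+\Pi(Y-\tilde h).
\]
The difference $\Delta=\tilde h-h$ lies in $2K$ and satisfies $\mathcal N(\Delta)\le2\mathcal N(z)$. The error is $\hat p-p=\Pi z+\Pi^\perp\Delta=\Pi z+\Delta-\Pi\Delta$. Hence
\[
\|\hat p-p\|_\reg\le2+3\tau\mathcal N(z),\qquad
\|\Pi^\perp\Delta\|_2^2=\inp\Delta{\Pi^\perp\Delta}\le2\|\Pi^\perp\Delta\|_\reg^*\le\frac{4\tau^2\mathcal N(z)}n.
\]
By \eqref{eq:gauss}, we also have $\sqrt n\,q(\Pi z)\le C\sqrt{\log n}$. Thus $S(\hat p)+\sqrt n\,Q^*(\hat p)\le C\tau\sqrt{\log n}$, and Theorem~\ref{thm:endpoints} gives $U_n(\hat p)\le Cd^{1/3}\log^2n$.

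\paragraph{Lower bounds}
Divide $[0,1]$ into $d$ equal intervals, and let $\psi_i$ be the normalized Haar function on the $i$th interval. With $\omega=c/(\sqrt n\log n)$, let
\[
K=\Big\{\sum_i\theta_i\psi_i:\|\theta\|_{\ell^\infty}\le\omega,\ \|\theta\|_{\ell^1}\le k\omega\Big\}.
\]
For small $c$, the hypotheses of the theorem and of Lemma~\ref{lem:noise} hold. By that lemma and \eqref{eq:QU}, every estimator satisfies
\[
U_n(\hat p)\ge\frac{c'\sqrt k}{\log n}\qquad\text{or}\qquad\sup_p\E_p\|\hat\theta\|_{\ell^1}\ge\frac{c_2\,d}{\sqrt n\log n}.
\]
The minimax risk for the $\ell^1$ norm of the coefficients is at most $k\omega$. So the second alternative implies $2U_n(\hat p)\ge U_n(\hat p)+1\ge c_2d/(ck)$. Taking $k=\lceil d^{2/3}\rceil$ proves the first lower bound.

For the second, take $k=d$ and $c<c_2$. An estimator with values in $\P$ has $\|\hat\theta\|_{\ell^1}\le d\omega$, so it must satisfy the first alternative. \qed

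\end{document}
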